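\documentclass[12pt,a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Expectile skewness and the convex transformation order: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ek} proved that expectile skewness is monotone in van Zwet's convex
transformation order. Their proof passes through three auxiliary stochastic
orders and relies on results from three earlier papers. We give a short proof
that needs only the equation defining expectiles and the definition of a convex
function. After two expectiles of the distributions have been matched, a failure
of the theorem would force a convex function to be negative, positive and
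negative at three successive points. The same setting yields the case of
equality. We also include a brief proof that the weak expectile dispersive order
and the dilation order agree.
\end{abstract}

{\bfseries Keywords:} Expectile, skewness, convex transformation order,
stop-loss transform, dilation order.

\section{Introduction}

Many descriptive measures that are built from quantiles have a counterpart built
from expectiles. Whether such a counterpart measures what it is meant to measure
is decided by its behaviour under a stochastic order. For skewness, the usual
choice is the convex transformation order $\leq_c$ of \citet{zwet}, and the usual
requirements on a functional $\gamma$ are the following \citep{oja,gm}.
\begin{enumerate}
\item[S1.] $\gamma$ is unchanged by increasing affine maps.
\item[S2.] $\gamma$ changes its sign under reflection.
\item[S3.] $\gamma(X)\leq\gamma(Y)$ whenever $X\leq_c Y$.
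\end{enumerate}

The expectile skewness $s_2$ was proposed by \citet{ek-exl}, who noted S1 and S2
and conjectured S3. The conjecture was confirmed in \citet[Thm.~5]{ek}, and this
is the only earlier proof known to us. It standardizes both variables by their
mean and mean absolute deviation and compares their expectiles at all levels. For
this comparison it draws on \citet{ek-exl}, \citet{arab} and \citet{bkm}.

The purpose of this note is to show that those results can be dispensed with. We
fix one level $\alpha$ and standardize so that both variables have the same
expectiles at $\alpha$ and $1-\alpha$. Then only the two means remain to be
compared, and this takes a single use of convexity.

\smallskip
Section~\ref{sec-prelim} contains the definitions. Section~\ref{sec-skew} gives
the proof of S3 and settles the case of equality. Section~\ref{sec-disp}, which
is independent of Section~\ref{sec-skew}, treats the companion result of
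\citet{ek} on dispersion.

\section{Preliminaries}\label{sec-prelim}

All random variables are integrable and non-degenerate. Unless we say otherwise,
we also adopt the standing assumption of \citet{ek} that each distribution is
atomless and has an interval as its support. We write $F_X$ for the distribution
function of $X$, $F_X^{-1}$ for its quantile function, and $x_+=\max\{x,0\}$.

For $\tau\in(0,1)$, the expectile $e_X(\tau)$ of \citet{newey} is the solution
$t$ of
\begin{equation}\label{foc}
\tau\,E(X-t)_+=(1-\tau)\,E(t-X)_+ .
\end{equation}
There is exactly one solution, because the difference of the two sides decreases
continuously and strictly from $+\infty$ to $-\infty$. One reads off from
\eqref{foc} that $e_X(1/2)=EX$, that $e_{-X}(\tau)=-e_X(1-\tau)$, and that
$e_{cX+d}(\tau)=c\,e_X(\tau)+d$ for $c>0$ and $d\in\mathbb{R}$.

Let $\alpha\in(0,1/2)$, $a=e_X(\alpha)$ and $b=e_X(1-\alpha)$. Since
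$E(X-t)_+-E(t-X)_+=EX-t$, equation \eqref{foc} at these two levels becomes
\begin{equation}\label{tails}
E(a-X)_+=k\,(EX-a),\qquad E(X-b)_+=k\,(b-EX),\qquad
k=\frac{\alpha}{1-2\alpha}>0.
\end{equation}
This rearrangement is well known; see, e.g., \citet[(23) and (24)]{ek}. It shows
that $a\leq EX\leq b$. Both inequalities are strict, since a non-degenerate
variable falls on either side of its mean with positive probability.

\begin{definition}
\begin{enumerate}
\item[(i)] Convex transformation order: $X\leq_c Y$ if $F_Y^{-1}\circ F_X$ is
convex on the interval $\{x: 0<F_X(x)<1\}$.
\item[(ii)] Convex order: $X\leq_{cx}Y$ if $E\psi(X)\leq E\psi(Y)$ for every
convex $\psi$ such that the expectations exist.
\end{enumerate}
\end{definition}

\section{Expectile skewness}\label{sec-skew}

For $\alpha\in(0,1/2)$, the measure of \citet{ek-exl} is
\begin{equation*}
s_{2,X}(\alpha)=\frac{1}{1-2\alpha}\cdot
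\frac{e_X(1-\alpha)+e_X(\alpha)-2EX}{e_X(1-\alpha)-e_X(\alpha)} .
\end{equation*}
It satisfies S1 by the equivariance of expectiles. The positive factor
$1/(1-2\alpha)$ plays no role in comparisons, so the results below also hold for
the version $\tilde{s}_2$ without it.

\begin{theorem}[\citealp{ek}, Thm.~5]\label{main}
If $X\leq_c Y$, then $s_{2,X}(\alpha)\leq s_{2,Y}(\alpha)$ for all
$\alpha\in(0,1/2)$.
\end{theorem}

\begin{proof}
The function $\varphi=F_Y^{-1}\circ F_X$ is increasing and convex on the interval
$I=\{0<F_X<1\}$. As $F_X(X)$ is uniform on $(0,1)$, we have $X\in I$ almost
surely and may take $Y=\varphi(X)$. Fix $\alpha$. By S1, we may replace $\varphi$
by $c\varphi+d$ with $c>0$, and we choose $c$ and $d$ so that
\[
e_X(\alpha)=e_Y(\alpha)=a,\qquad e_X(1-\alpha)=e_Y(1-\alpha)=b .
\]
The assertion now says that $\delta=EY-EX$ is at most $0$.

Let $T(x)=x+(a-x)_+-(x-b)_+$, which is the point of $[a,b]$ nearest to $x$.
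Applying \eqref{tails} to $X$ and to $Y$ gives
\begin{align}
E(a-Y)_+-E(a-X)_+&=k\delta, \label{left}\\
E\,T(Y)-E\,T(X)&=(1+2k)\delta, \label{middle}\\
E(X-b)_+-E(Y-b)_+&=k\delta. \label{right}
\end{align}
Suppose that $\delta>0$. Each left side is the expectation of a function of $X$,
and this function must then be positive somewhere in $I$. Hence there are
$x_1,x_2,x_3\in I$ with
\begin{alignat*}{2}
(a-\varphi(x_1))_+&>(a-x_1)_+, &\qquad
  &\text{so }\ \varphi(x_1)<x_1\ \text{ and }\ \varphi(x_1)<a;\\
T(\varphi(x_2))&>T(x_2), &
  &\text{so }\ \varphi(x_2)>x_2,\ \ \varphi(x_2)>a\ \text{ and }\ x_2<b;\\
(x_3-b)_+&>(\varphi(x_3)-b)_+, &
  &\text{so }\ \varphi(x_3)<x_3\ \text{ and }\ x_3>b.
\end{alignat*}
From $\varphi(x_1)<a<\varphi(x_2)$ and $x_2<b<x_3$ we get $x_1<x_2<x_3$. The
convex function $\varphi(x)-x$ is thus negative at $x_1$ and $x_3$ but positive
at a point between them, which is impossible.
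\end{proof}

\begin{remark}
\begin{enumerate}
\item[a)] The standing assumption served only to write $Y=\varphi(X)$. The proof
therefore applies to any integrable, non-degenerate $X$ and $Y=\varphi(X)$, where
$\varphi$ is non-decreasing and convex on an interval containing the values of
$X$. In particular, it covers discrete and empirical distributions.

\item[b)] For comparison, the proof in \citet{ek} follows the chain
\[
X\leq_c Y\ \Rightarrow\ X\leq_\mu^d Y\ \Rightarrow\ X\leq_s Y\ \Rightarrow\
\tilde{X}\leq_e\tilde{Y}\ \Rightarrow\ s_{2,X}\leq s_{2,Y},
\]
where $\tilde{X}=(X-EX)/E|X-EX|$. The three intermediate orders concern, in turn,
the crossings of the distribution functions of $\tilde{X}$ and $\tilde{Y}$, their
tail integrals, and their expectiles. The first three implications rest on
\citet{ek-exl}, \citet{arab} and \citet{bkm}, respectively. The longer route also
shows that $s_2$ is monotone in the intermediate orders, which we do not address.

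\item[c)] Two classical ideas stand behind the proof above. The description of
$\leq_c$ by at most two crossings after any affine change is due to \citet{oja}
and builds on \citet{zwet}. Relating integral inequalities to sign changes goes
back at least to \citet{kn}. Moreover, for the quantile analogue of $s_2$, whose
monotonicity was shown by \citet{gm}, matching the two outer quantiles reduces S3
to the chord inequality; compare the three-point form of $\leq_c$ in
\citet{ek-exl}. The observation added here is that matching the two outer
\emph{expectiles} makes all three differences \eqref{left}--\eqref{right}
positive multiples of one number.
\end{enumerate}
\end{remark}

The same three identities show that the monotonicity is strict.

\begin{proposition}
Let $X\leq_c Y$. If $s_{2,X}(\alpha)=s_{2,Y}(\alpha)$ for one
$\alpha\in(0,1/2)$, then $Y$ is distributed as $cX+d$ for some $c>0$ and
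$d\in\mathbb{R}$.
\end{proposition}

\begin{proof}
We keep the notation and normalization of the last proof, so that now $\delta=0$.
By \eqref{tails}, the events $\{X<a\}$ and $\{X>b\}$ have positive probability.
If $\varphi(x)>x$ for all $x<a$ in $I$, then $\varphi(x)\geq a$ for $x\geq a$ by
monotonicity, and the left side of \eqref{left} is negative. If $\varphi(x)>x$
for all $x>b$ in $I$, then the left side of \eqref{right} is negative. So
$\varphi(x)\leq x$ at some point below $a$ and at some point above $b$, and by
convexity on all of $[a,b]$.

As $\varphi$ is increasing, it follows that $T\circ\varphi\leq T$ on $I$. Both
functions are continuous on $I$, and every open subinterval of $I$ has positive
probability, so \eqref{middle} forces $T\circ\varphi=T$. The convex function
$\varphi(x)-x$ therefore vanishes on $(a,b)$ and is non-negative on $I$. Since
$E(\varphi(X)-X)=\delta=0$, we conclude that $\varphi(X)=X$ almost surely.
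\end{proof}

\section{Weak expectile dispersive order}\label{sec-disp}

The second ordering theorem of \citet{ek} compares the following two notions of
dispersion.

\begin{definition}
\begin{enumerate}
\item[(i)] Weak expectile dispersive order: $X\leq_{we-disp}Y$ if
\[
e_X(v)-e_X(u)\leq e_Y(v)-e_Y(u)\quad\text{whenever } 0<u\leq 1/2\leq v<1 .
\]
\item[(ii)] Dilation order: $X\leq_{dil}Y$ if $X-EX\leq_{cx}Y-EY$.
\end{enumerate}
\end{definition}

That (ii) implies (i) already follows from \citet{bellini}. \citet{ct} use the
equivalence, in the form of nested expectile intervals, to construct inequality
indices. As in the original proof, we work with the stop-loss transform
$\pi_X(t)=E(X-t)_+$ and the standard fact that, for $EX=EY$, one has
$X\leq_{cx}Y$ exactly when $\pi_X\leq\pi_Y$ on $\mathbb{R}$
\citep[Sec.~3.A.1]{shaked}. Equation \eqref{tails} lets us skip the passage
through the inverse of the expectile function. No assumption on atoms or supports
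is needed.

\begin{theorem}[\citealp{ek}, Thm.~9]
The relations $X\leq_{we-disp}Y$ and $X\leq_{dil}Y$ are equivalent.
\end{theorem}

\begin{proof}
Both relations are unaffected by shifts, so let $EX=EY=0$. Then
$X\leq_{we-disp}Y$ means that
\begin{equation}\label{nested}
e_X(1-\alpha)\leq e_Y(1-\alpha)\quad\text{and}\quad e_Y(\alpha)\leq e_X(\alpha)
\qquad\text{for all }\alpha\in(0,1/2).
\end{equation}
By \eqref{tails}, $e_X(1-\alpha)>0$ is the zero of the strictly decreasing
function $\pi_X(t)-kt$, and likewise for $Y$. So $\pi_X\leq\pi_Y$ on $(0,\infty)$
implies the first half of \eqref{nested}. Conversely, let $\pi_Y(t)<\pi_X(t)$ for
some $t>0$. As $k=\alpha/(1-2\alpha)$ takes every positive value, there is an
$\alpha$ with $\pi_Y(t)<kt<\pi_X(t)$, and then $e_Y(1-\alpha)<t<e_X(1-\alpha)$.

Thus the first half of \eqref{nested} is equivalent to $\pi_X\leq\pi_Y$ on
$(0,\infty)$. Applying this to $-X$ and $-Y$, and using
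$\pi_{-X}(t)=\pi_X(-t)-t$, we see that the second half is equivalent to
$\pi_X\leq\pi_Y$ on $(-\infty,0)$. Continuity takes care of $t=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arab et~al.(2022)]{arab}
Arab, I., Lando, T. and Oliveira, P.~E. (2022).
Comparison of $L_p$-quantiles and related skewness measures.
\emph{Statistics \& Probability Letters} 183, 109339.

\bibitem[Bellini(2012)]{bellini}
Bellini, F. (2012).
Isotonicity properties of generalized quantiles.
\emph{Statistics \& Probability Letters} 82, 2017--2024.

\bibitem[Bellini et~al.(2018)]{bkm}
Bellini, F., Klar, B. and M\"uller, A. (2018).
Expectiles, Omega ratios and stochastic ordering.
\emph{Methodology and Computing in Applied Probability} 20, 855--873.

\bibitem[Cascos and Tarsia(2026)]{ct}
Cascos, I. and Tarsia, M. (2026).
Integrated expectile-based measures of inequality. arXiv:2606.12333.

\bibitem[Eberl and Klar(2022)]{ek-exl}
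Eberl, A. and Klar, B. (2022).
Expectile-based measures of skewness.
\emph{Scandinavian Journal of Statistics} 49.
doi:10.1111/sjos.12518; arXiv:1908.08243.

\bibitem[Eberl and Klar(2023)]{ek}
Eberl, A. and Klar, B. (2023).
Stochastic orders and measures of skewness and dispersion based on expectiles.
\emph{Statistical Papers} 64. doi:10.1007/s00362-022-01331-x.
Theorem and equation numbers refer to arXiv:2108.06138.

\bibitem[Groeneveld and Meeden(1984)]{gm}
Groeneveld, R.~A. and Meeden, G. (1984).
Measuring skewness and kurtosis.
\emph{The Statistician} 33, 391--399.

\bibitem[Karlin and Novikoff(1963)]{kn}
Karlin, S. and Novikoff, A. (1963).
Generalized convex inequalities.
\emph{Pacific Journal of Mathematics} 13, 1251--1279.

\bibitem[Newey and Powell(1987)]{newey}
Newey, W.~K. and Powell, J.~L. (1987).
Asymmetric least squares estimation and testing.
\emph{Econometrica} 55, 819--847.

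\bibitem[Oja(1981)]{oja}
Oja, H. (1981).
On location, scale, skewness and kurtosis of univariate distributions.
\emph{Scandinavian Journal of Statistics} 8, 154--168.

\bibitem[Shaked and Shanthikumar(2007)]{shaked}
Shaked, M. and Shanthikumar, J.~G. (2007).
\emph{Stochastic Orders}. Springer, New York.

\bibitem[van Zwet(1964)]{zwet}
van Zwet, W.~R. (1964).
\emph{Convex Transformations of Random Variables}.
Mathematisch Centrum, Amsterdam.

\end{thebibliography}

\end{document}
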